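# Causal Inference with Wide Generative Models: How Accurately Does an Internal Representation Determine the Effect of a Text Feature?

Claude

*Autonomous unpublished manuscript*

**Abstract.** GenAI-Powered Inference estimates the causal effect of a text feature by adjusting for a deconfounder extracted from the internal representation of a generative model. We ask what the width $d$ of that representation contributes. We study representations in which the treatment is added along an unknown direction, drawn once and independently of everything else. The confounding features may have any distribution that satisfies overlap and a second moment bound. We show that width acts as a second sample size. With unlimited data and outcome smoothness $s\in[1,2]$, the minimax error for the average treatment effect has order $d^{-s/4}$ when inverse propensity weights have bounded variance, and $d^{-\min(s/3,\,1/2)}$ when they are bounded. Thus the effect is not identified at a fixed width, but it is determined in the wide limit. From $n\ge d$ texts without outcomes, the confounding features can be recovered at the sharp rates $d^{-1/4}$ and $\max\{(d\log n)^{-1/4},d^{-1/3}\}$, respectively. We also derive an estimable variance term that no number of respondents removes.

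**Key Words:** deconfounder, differential privacy, linear representation, minimax rate, overlap, texts as treatments

## 1 Introduction

Researchers often want the causal effect of one feature of a text, holding its other features fixed. Imai and Nakamura (2026) propose GenAI-Powered Inference (GPI) for this purpose. They generate or regenerate each text with a large language model, extract its internal representation, and reduce it to a deconfounder. The treatment is itself a function of the representation. The reduction must therefore discard the treatment while keeping everything that is merely correlated with it.

In this paper, we ask what property of a generative model makes this separation possible, and how accurate it can be. In the theory of GPI, high dimension is an obstacle, and all representations that reproduce the text identify the same effect. We first note that reproducing the text is not enough (Section 2). We then show that high dimension can supply the missing information (Section 3).

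Suppose that the treatment shifts a $d$-dimensional representation by a vector $a$. The difference in mean representations between treated and control texts is $\theta+a$, where $\theta$ is the imbalance in confounding features. If $a$ has unit length and a random direction, each of its coordinates has variance $1/d$. It is as though we had estimated $\theta$ from $d$ observations. This alone does not suffice, because $\theta$ has $d$ coordinates. We show that overlap confines $\theta$ to a small set that can be computed from the data. Overlap thus plays the role that smoothness plays in nonparametric regression.

We obtain matching upper and lower bounds for the confounding features and for the average treatment effect (ATE). The two usual versions of overlap give the same rate when confounders are observed, but different exponents here. Under strict overlap, the rate for the confounding features keeps improving, through $\log n$, until the number of texts is exponential in $d^{1/3}$.

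**Related literature.** Gui and Veitch (2023) and Imai and Nakamura (2025, 2026) adjust for summaries learned by predicting the outcome. Other methods need a way to remove the treatment from a text, by rewriting (Reber et al., 2025) or masking (Neubrander et al., 2026). The closest work is Feldman et al. (2026), who residualize embeddings on the treatment or drop the first principal component. They bound the bias for Lipschitz outcomes by a constant times an assumed Wasserstein imbalance of the remaining confounders. We need neither edited texts nor an assumption that the adjustment succeeds. We construct an adjustment whose error vanishes with width, and we find the best possible rate.

D'Amour et al. (2021) show that strict overlap bounds the mean imbalance of observed covariates through their covariance. We use overlap in a related way, but to recover covariates that are not observed. Generic orientation as an identifying assumption appears in Janzing and Schölkopf (2018) for linear models. Our first estimator resembles the factor adjustments used in genomics (Wang et al., 2017), although we assume no factor model.

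Our proofs borrow several tools. Strict overlap has the form of a differential privacy constraint. We use group privacy and the radial exponential density as in Hardt and Talwar (2010), and our $\log n$ parallels the interpolation of Steinke and Ullman (2016). The greedy approximation argument follows Maurey and Jones (see Jones, 1992). Hiding a bit in the cosets of a code follows Ozarow and Wyner (1984). Smoothness thresholds for functionals of a Gaussian mean go back to Ibragimov et al. (1987). In our problem the parameter set is unknown, and the functional must be an ATE of a distribution with overlap.

## 2 The Role of the Internal Representation

### 2.1 Candidate profile experiment

In the main application of Imai and Nakamura (2026), voters rate candidate biographies, and the treatment is military background. Each biography has a Llama 3 representation of width $d=4096$. Biographies of veterans also differ from the others in education and tone. Subtracting the whole difference in mean representations would remove these confounding differences along with the treatment. Subtracting nothing would leave the groups without overlap. We need to know which part of the difference to subtract.

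### 2.2 An example with many deconfounders

In general the data cannot tell us. Let $W$ have density $4e^{-8|w|}$ and be independent of the treatment $T$. For a small constant $c$, let the confounding feature be $U=W+cT$, and let the outcome be $Y=U-cT+\epsilon$ with independent standard normal noise. Let the representation be
$$R=Ue_1+T(e_2-ce_1)=We_1+Te_2,$$
where $e_1,e_2$ are coordinate vectors.

The representation determines $(T,U)$. The treatment can be switched while $U$ is held fixed, and the propensity score given $U$ is bounded away from zero and one. The law of $(Y,T,R)$ does not depend on $c$, yet the ATE is $-c$.

The coordinate $W$ is a deconfounder with perfect overlap, and adjusting for it returns zero. Hence the statement that every separable deconfounder gives the same effect (Imai and Nakamura, 2026, Theorem 1) requires a further assumption. The last step of its proof conditions on $T=t$ at values of $R$ that occur only in the other group. In the example, the treatment direction $e_2-ce_1$ is tuned to the confounding. We now exclude such tuning.

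## 3 The Proposed Methodology

### 3.1 Assumptions and causal quantity of interest

A text has a treatment feature $T\in\{0,1\}$ and other features, which the model encodes as an unobserved vector $U\in\mathbb R^d$. Let $P_t$ be the law of $U$ given $T=t$, with expectation $\mathbb E_t$. The proportions $p_t=\mathbb P(T=t)\in(0,1)$ are known. Texts are randomly assigned to respondents, so the mean potential outcome is $\mu_t(u)=\mathbb E[Y\mid T=t,U=u]$. The ATE is
$$\tau=\mathbb E[\mu_1(U)-\mu_0(U)].$$

**Assumption 1 (Linear Representation).** *The internal representation is $R=U+Ta$ for an unknown $a\in\mathbb R^d$, and $\mathbb E_t\|U\|^2\le1$ for $t=0,1$.*

This is a form of the linear representation hypothesis (Park et al., 2024), imposed on the treatment only. The other features may be encoded in any way and may fill all $d$ dimensions.

**Assumption 2 (Generic Treatment Direction).** *The vector $a$ is drawn once, independently of all $(T,U,Y)$, and $\mathbb E\exp(y^\top a)\le\exp\{\|y\|^2/(2d)\}$ for every $y\in\mathbb R^d$.*

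Examples are a uniform unit vector and $a\sim N(0,I/d)$. The assumption says that $P_t$ and $\mu_t$ are not tuned to the direction in which the model stores the treatment. All probabilities below include the draw of $a$.

**Assumption 3 (Overlap).** *The laws $P_0$ and $P_1$ are equivalent, with $w=dP_1/dP_0$. For a known $\Gamma>1$, one of the following holds.*

*(a) (Weak overlap) $\mathbb E_0[w^2]\le\Gamma$ and $\mathbb E_1[w^{-2}]\le\Gamma$.*

*(b) (Strict overlap) $\Gamma^{-1}\le w\le\Gamma$.*

With $\pi(U)=\mathbb P(T=1\mid U)$, condition (a) bounds $\mathbb E[1/\{\pi(1-\pi)\}]$. Condition (b) keeps $\pi$ away from zero and one, and it implies (a). Neither requires overlap given $R$.

Let $\mathcal H_1$ be the class of 1-Lipschitz functions on $\mathbb R^d$. For $1<s\le2$, let $\mathcal H_s$ contain the differentiable functions with $\|\nabla f\|\le1$ and $\|\nabla f(u)-\nabla f(u')\|\le\|u-u'\|^{s-1}$.

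**Assumption 4 (Smoothness).** *For some $s\in[1,2]$, we have $\mu_0,\mu_1\in\mathcal H_s$.*

We observe $R_{ti}=U_{ti}+ta$ for $t=0,1$ and $i=1,\dots,n$, where the $U_{ti}\sim P_t$ are independent. These texts need no outcomes and are cheap to generate, so we assume $d\le n\le\infty$. The case $n=\infty$ means that the law of the observables, at the realized $a$, is known. Our estimators then use $\lfloor\exp(d^{1/3})\rfloor$ draws per group from that law.

All results are expressed through the rate
$$
r=\begin{cases}d^{-1/4}&\text{under weak overlap,}\\[2pt] \max\{(d\log n)^{-1/4},\ d^{-1/3}\}&\text{under strict overlap.}\end{cases}\tag{1}
$$
Asymptotic statements refer to $d\to\infty$ with $(\Gamma,s,p_1)$ fixed. They are uniform in $n$ and in all distributions that satisfy the assumptions.

### 3.2 Recovering the confounding features

Let bars denote group means, and define
$$V_{ti}=R_{ti}-\bar R_t,\qquad D=\bar R_1-\bar R_0,\qquad\theta=\bar U_1-\bar U_0 .$$
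Then $D=\theta+a$, whereas the residuals $V_{ti}=U_{ti}-\bar U_t$ do not involve $a$. We use the residuals to build a set $\mathcal N$ of candidates for $\theta$.

**Weak overlap.** Let $k=\lceil\sqrt d\,\rceil$, and let $\mathcal V$ be the span of the first $k$ residuals of each group. Take $\mathcal N$ to be the cubic grid of mesh $d^{-1/2}$ in an orthonormal basis of $\mathcal V$.

**Strict overlap.** If $n>\exp(d^{1/3})$, keep only the first $\lfloor\exp(d^{1/3})\rfloor$ texts of each group and redefine $n,V,D,\theta$ accordingly. With $\ell=\log n$, we then have $r\asymp(d\ell)^{-1/4}$. Write $\widehat{\mathbb E}_t\varphi=n^{-1}\sum_i\varphi(V_{ti})$, and define the test functions
$$\Phi(A)=\{u\mapsto(\beta+y^\top u-\|u\|^2)_+:\ |\beta|\le A,\ \|y\|\le A\}.$$
Let $\Theta$ be the set of $\vartheta$ with $\|\vartheta\|\le\ell$ such that, for all $\varphi\in\Phi(n^{1/3})$,
$$
\widehat{\mathbb E}_1\varphi(\cdot+\vartheta)\le\Gamma\,\widehat{\mathbb E}_0\varphi+n^{-1/7},\qquad
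\widehat{\mathbb E}_0\varphi(\cdot-\vartheta)\le\Gamma\,\widehat{\mathbb E}_1\varphi+n^{-1/7}.\tag{2}
$$
These are the imbalances that appear compatible with strict overlap. Let $\tilde\theta$ be the lexicographically smallest point of this compact set, or zero if the set is empty. With $L=\lfloor\ell/(16\log\Gamma)\rfloor$ and $k=\lceil\sqrt{d/\ell^3}\,\rceil$, take
$$\mathcal N=\Big\{\tilde\theta+\frac1{kL}\sum_{j=1}^kV_{1i_j}:\ 1\le i_1,\dots,i_k\le n\Big\}.$$

**Lemma 1 (Overlap Localizes the Imbalance).** *Under Assumptions 1 and 3, $\operatorname{dist}(\theta,\mathcal N)=O_p(r)$. For each fixed $K$, at most $\exp\{O(dr^2)\}$ points of $\mathcal N$ lie within $Kr$ of $\theta$.*

Appendix S1 contains the proof. The gain under strict overlap comes from iteration. If two imbalances are both compatible with the data, the residual distribution is nearly invariant under a shift by their difference. We can repeat this shift about $\log n$ times before leaving the sample, which forces the difference into a small set.

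In either case, let $\hat\theta$ be a point of $\mathcal N$ nearest to $D$. Set $\hat a=D-\hat\theta$ and use $\hat U=R-T\hat a$ as the deconfounder.

**Theorem 1 (Recovery of the Confounding Features).** *Under Assumptions 1–3, simultaneously for all texts,*
$$\|\hat U-U\|\le\|\hat a-a\|=O_p(r).$$

See Appendix S2 for the proof. Under weak overlap the procedure is one projection followed by rounding, and the proof needs only $\lceil\sqrt d\,\rceil$ texts per group.

### 3.3 Estimation and inference

The regression of $Y$ on $R$ within group $t$ is $g_t(z)=\mu_t(z-ta)$. Fitting it is an ordinary prediction problem, and we leave the choice of method open.

**Assumption 5 (Outcome Models).** *Each $\hat g_t\in\mathcal H_s$ is fitted on a separate sample from group $t$ by a translation equivariant method. That is, $\hat g_t(z)=\hat\mu_t(z-ta)$, where $\hat\mu_t$ is the fit that the same sample would give with $U$ in place of $R$.*

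Any method becomes equivariant if its inputs are first centered. Let
$$\zeta^2=\max_t\mathbb E_t[\{\hat\mu_t(U)-\mu_t(U)\}^2]$$
be the within-group prediction error, averaged over the training sample. When $n=\infty$ we can take $\zeta=0$, by choosing any member of $\mathcal H_s$ that agrees almost surely with the regression on the centered representation.

For a candidate direction $b$, the plug-in estimate of the ATE is
$$G(b)=\sum_{t=0}^1\frac{p_t}{n}\sum_{i=1}^n\big\{\hat g_1(R_{ti}+(1-t)b)-\hat g_0(R_{ti}-tb)\big\}.$$
The oracle estimator $G(a)$ is what we would compute if $U$ were observed. We propose
$$
\hat\tau=\begin{cases}G(\hat a)&\text{if }s=1,\\ G(\hat a)-\nabla G(\hat a)^\top\hat a&\text{if }s>1.\end{cases}\tag{3}
$$
The correction replaces a first-order error in $\hat a-a$ by a first-order error in $a$. Although $a$ is the longer vector, it is nearly orthogonal to any fixed gradient.

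**Theorem 2 (Estimation of the ATE).** *Under Assumptions 1–5,*
$$\hat\tau-\tau=O_p(\zeta+d^{-1/2}+r^s).$$
*Suppose also that overlap is strict, $s=2$, and $a\sim N(0,\sigma^2I/d)$ for an unknown $\sigma\in(0,1]$. Then there is a standard normal $Z$, independent of all the $U$'s and outcomes, such that*
$$\hat\tau=G(a)+\frac{\|\hat a\|\,\|\nabla G(\hat a)\|}{\sqrt d}\,Z+o_p(d^{-1/2}).\tag{4}$$

Appendix S3 contains the proof. By (4), not observing $U$ adds an independent error to the oracle estimator, with estimated variance $\|\hat a\|^2\|\nabla G(\hat a)\|^2/d$. The factor $\log n$ in (1) is what makes the remainder negligible.

### 3.4 Limits of identification

No procedure improves on these rates.

**Theorem 3 (Minimax Lower Bounds).** *Let $a\sim N(0,I/d)$, and fix either version of Assumption 3. There is $c>0$ such that the following holds for all large $d$ and all $d\le n\le\infty$. Let $\tilde a$ and $\tilde\tau$ be any estimators based on $n$ representations per group, their outcomes, and the exact functions $g_0,g_1$. Then*
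$$\sup\mathbb P(\|\tilde a-a\|\ge cr)\ge0.4,\qquad\sup\mathbb P\{|\tilde\tau-\tau|\ge c(d^{-1/2}+r^s)\}\ge0.4,$$
*where the suprema are over distributions satisfying Assumptions 1, 3 and 4.*

Appendix S4 contains the proof. An ATE averages the outcome function over $U$, which tends to smooth away small shifts. We prevent this by placing $U$ on a lattice built from an error-correcting code. In these distributions $T$ is a linear function of $R$, and $U$ spans at most $\sqrt d$ dimensions. Assuming $\dim(U)\ll d$, as GPI does, therefore does not by itself avoid the bounds.

Together, the theorems show that $r$ is the minimax rate for the confounding features. They show that $d^{-1/2}+r^s$ is the minimax rate for the ATE when the regressions are known or $n=\infty$. Fitted regressions attain this rate whenever $\zeta$ is of no larger order.

| | Weak overlap | Strict, $n$ polynomial in $d$ | Strict, $n=\infty$ |
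|---|---|---|---|
| Confounding features | $d^{-1/4}$ | $(d\log d)^{-1/4}$ | $d^{-1/3}$ |
| ATE | $d^{-s/4}$ | $d^{-1/2}+(d\log d)^{-s/4}$ | $d^{-\min(s/3,\,1/2)}$ |
| Smallest $s$ giving $d^{-1/2}$ | $2$ | $2$ | $3/2$ |

*Table 1: Minimax rates in the width $d$.*

In particular, a 95% confidence interval whose length is $O_p(N^{-1/2})$ in the number of respondents $N$ cannot have uniform coverage in this model once $N/d\to\infty$. Otherwise its midpoint would contradict Theorem 3.

## 4 Concluding Remarks

We have shown that a wide representation with a generic treatment direction separates a text feature from arbitrary overlapping confounders, and we have determined the exact order of the remaining error. This error belongs to the generative model, and collecting more responses does not remove it.

The results have several limitations. Assumptions 1 and 2 go beyond those of GPI, and Assumption 2 can fail if a model stores related concepts in related directions. We require overlap for all of $U$, including features that do not affect the outcome. Making $\zeta$ small at realistic sample sizes requires more structure than Assumption 4. Our analysis is asymptotic, includes no numerical study, and does not describe which deconfounder the neural network in GPI selects. Finally, the strict overlap estimator uses exhaustive search. We do not know whether its rate can be attained in polynomial time.

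# Supplementary Appendix

Throughout, $d$ is large. We use the following consequence of Assumption 2 and the union bound. If $y_1,\dots,y_M$ are jointly independent of $a$ and have norm at most $B$, then
$$\max_j|y_j^\top a|=O_p\big(B\sqrt{\log(2M)/d}\,\big).\tag{S1}$$

## S1 Proof of Lemma 1

### S1.1 Weak overlap

By the Cauchy–Schwarz inequality, the measure $\min(P_0,P_1)$ has mass
$$\mathbb E_0\min(1,w)\ge\mathbb E_0\frac{w}{1+w}\ge\frac{(\mathbb E_0w)^2}{\mathbb E_0[w(1+w)]}\ge\frac1{1+\Gamma}.$$
Normalize it to a probability measure. Let $u^*$ be its mean, and let $w_t\le1+\Gamma$ be its density with respect to $P_t$. The vector $B_t=k^{-1}\sum_{i\le k}w_t(U_{ti})V_{ti}$ lies in $\mathcal V$, and
$$B_t-(u^*-\bar U_t)=\Big\{\frac1k\sum_{i\le k}w_t(U_{ti})U_{ti}-u^*\Big\}-\Big\{\frac1k\sum_{i\le k}w_t(U_{ti})-1\Big\}\bar U_t .$$
Each expression in braces has mean zero and second moment at most $(1+\Gamma)^2/k$. Also $\mathbb E\|\bar U_t\|^2\le1$. Since $\theta=(u^*-\bar U_0)-(u^*-\bar U_1)$, we obtain
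$$\mathbb E\operatorname{dist}(\theta,\mathcal V)\le\mathbb E\|B_0-B_1-\theta\|\le4(1+\Gamma)/\sqrt k=O(r).\tag{S2}$$
Rounding to the grid adds at most $\sqrt{2k/d}=O(r)$.

Two grid points within $Kr$ of $\theta$ differ by $d^{-1/2}z$, where $z$ is an integer vector with at most $2k$ coordinates and $\|z\|^2\le4K^2k$. The number of such $z$ is at most
$$e^{4K^2k}\sum_ze^{-\|z\|^2}\le e^{4K^2k}2^{2k}.$$
Since $k=O(dr^2)$, the second claim follows.

### S1.2 Strict overlap

Because $\ell^3\le d$, we have $k\asymp\sqrt{d/\ell^3}$. Thus $\log|\mathcal N|\le k\ell=O(dr^2)$, which proves the second claim. For the first, expanding the square shows that for $A\ge1$,
$$\varphi\in\Phi(A)\ \Longrightarrow\ \varphi(\cdot+h)\in\Phi\big(A(1+\|h\|)^2\big).\tag{S3}$$

*Step 1: $\mathbb P(\theta\in\Theta)\to1$.* Let $A=n^{1/3}(1+\ell)^2$ and
$$Z_t=\sup_{\varphi\in\Phi(A)}\Big|\frac1n\sum_i\varphi(U_{ti})-\mathbb E_t\varphi\Big|.$$
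The maps $x\mapsto(x-\|U_{ti}\|^2)_+$ are 1-Lipschitz and vanish at zero. Composing with such maps at most doubles the expected absolute supremum of a Rademacher sum (Ledoux and Talagrand, 1991, Theorem 4.12). With independent random signs $\varepsilon_i$, symmetrization therefore gives
$$\mathbb EZ_t\le4\,\mathbb E\sup_{|\beta|,\|y\|\le A}\Big|\frac1n\sum_i\varepsilon_i(\beta+y^\top U_{ti})\Big|\le\frac{8A}{\sqrt n}=o(n^{-1/7}).$$
Hence, with probability tending to one, $Z_t\le n^{-1/7}/(1+\Gamma)$ and $\|\bar U_t\|\le\ell/2$ for both $t$. On this event $\|\theta\|\le\ell$.

Take $\varphi\in\Phi(n^{1/3})$ and put $\psi=\varphi(\cdot-\bar U_0)$. This function is nonnegative and belongs to $\Phi(A)$ by (S3). Since $V_{1i}+\theta=U_{1i}-\bar U_0$,
$$\widehat{\mathbb E}_1\varphi(\cdot+\theta)\le\int\psi\,dP_1+Z_1\le\Gamma\int\psi\,dP_0+Z_1\le\Gamma\,\widehat{\mathbb E}_0\varphi+\Gamma Z_0+Z_1.$$
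This is the first inequality in (2). The second follows by exchanging the groups.

*Step 2: iterating the shift.* Let $v=1+n^{-1}\sum_i\|V_{1i}\|^2$, so that $\mathbb Ev\le2$. Work on the event that $\theta\in\Theta$ and $v\le\ell$, whose probability tends to one. Put $h=\theta-\tilde\theta$. We claim that for every vector $S$ with $\|S\|^2\le vk$, some index $i$ satisfies
$$\|S+V_{1i}-Lh\|^2\le\|S\|^2+v.\tag{S4}$$

Define $\varphi_0(u)=(v-2S^\top u-\|u\|^2)_+$ and $\varphi_j=\varphi_0(\cdot-jh)$. The residuals have mean zero, so dropping the positive part gives $\widehat{\mathbb E}_1\varphi_0\ge1$.

Since $k\le\sqrt n$, we have $\varphi_0\in\Phi(2\ell n^{1/4})$. By (S3), every translate of $\varphi_0$ by a vector of norm at most $(2L+1)\ell$ lies in $\Phi(n^{1/3})$. For $j<L$, apply the first inequality of (2) at $\theta$ to $\varphi_{j+1}(\cdot-\tilde\theta)$, and the second at $\tilde\theta$ to $\varphi_{j+1}$. This gives
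$$\widehat{\mathbb E}_1\varphi_j\le\Gamma\,\widehat{\mathbb E}_0\varphi_{j+1}(\cdot-\tilde\theta)+n^{-1/7}\le\Gamma^2\,\widehat{\mathbb E}_1\varphi_{j+1}+(\Gamma+1)n^{-1/7}.$$
Iterating, and using $\Gamma^{2L}\le n^{1/8}$, we obtain
$$1\le n^{1/8}\Big(\widehat{\mathbb E}_1\varphi_L+\frac{n^{-1/7}}{\Gamma-1}\Big).$$
For large $n$ this forces $\widehat{\mathbb E}_1\varphi_L>0$. Thus $\varphi_0(V_{1i}-Lh)>0$ for some $i$, which implies (S4).

*Step 3: greedy approximation.* Start at $S=0$ and apply (S4) $k$ times, each time adding $V_{1i}-Lh$ to $S$. This yields indices with $\|\sum_{j\le k}V_{1i_j}-kLh\|^2\le vk$. Therefore
$$\operatorname{dist}(\theta,\mathcal N)\le\frac{\sqrt v}{L\sqrt k}=O_p\{(d\ell)^{-1/4}\}.\qquad\square$$

## S2 Proof of Theorem 1

We have $\hat U-U=T(a-\hat a)$ and $\hat a-a=\theta-\hat\theta$. The objects $\theta$, $\mathcal V$ and $\mathcal N$ are jointly independent of $a$.

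Under weak overlap, let $\Pi$ be the orthogonal projection onto $\mathcal V$. Then $\hat\theta$ is the rounding of $\Pi D$, so
$$\|\hat\theta-\theta\|\le\operatorname{dist}(\theta,\mathcal V)+\|\Pi a\|+\sqrt{2k/d}.$$
Assumption 2 implies $\mathbb E\|\Pi a\|^2\le2k/d$. The result follows from (S2).

Under strict overlap, let $\vartheta^*$ be a point of $\mathcal N$ nearest to $\theta$. Let $M$ be the maximum of $|a^\top(\vartheta-\vartheta^*)|/\|\vartheta-\vartheta^*\|$ over the other points of $\mathcal N$, or zero if there are none. By (S1), $M=O_p(r)$. Expanding $\|D-\hat\theta\|^2\le\|D-\vartheta^*\|^2$ gives
$$\|\hat\theta-\theta\|^2-\|\vartheta^*-\theta\|^2\le2a^\top(\hat\theta-\vartheta^*)\le2M\big(\|\hat\theta-\theta\|+\|\vartheta^*-\theta\|\big).$$
Hence $\|\hat\theta-\theta\|\le\operatorname{dist}(\theta,\mathcal N)+2M=O_p(r)$. $\square$

## S3 Proof of Theorem 2

Define $F(z)=G(a+z)$. By Assumption 5,
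$$F(z)=\sum_t\frac{p_t}n\sum_i\big\{\hat\mu_1(U_{ti}+(1-t)z)-\hat\mu_0(U_{ti}-tz)\big\}.$$
Thus $F$ is independent of $a$. Only one term in each pair depends on $z$, so $F\in\mathcal H_s$.

The function $\hat\mu_1-\hat\mu_0$ is 2-Lipschitz, so $F(0)$ has variance at most $4/n$ given the training sample. Weak overlap gives $\mathbb E_{1-t}|f|\le(\Gamma\,\mathbb E_tf^2)^{1/2}$ for any $f$. Consequently
$$\mathbb E|F(0)-\tau|\le2\sqrt\Gamma\,\zeta+2/\sqrt n=O(\zeta+d^{-1/2}).$$

Let $\xi=\hat a-a$. If $s=1$, then $|\hat\tau-F(0)|\le\|\xi\|=O_p(r)$. If $s>1$, then
$$\hat\tau-F(0)=-\nabla F(0)^\top a+\{F(\xi)-F(0)-\nabla F(\xi)^\top\xi\}-\{\nabla F(\xi)-\nabla F(0)\}^\top a.$$
The first term is $O_p(d^{-1/2})$ by (S1). The second is at most $\|\xi\|^s$ in absolute value.

For the third term, Theorem 1 lets us choose $K$ so that, with probability arbitrarily close to one, $\xi$ lies in
$$\mathcal M=\{\theta-\vartheta:\ \vartheta\in\mathcal N,\ \|\theta-\vartheta\|\le Kr\}.$$
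The vectors $\nabla F(z)-\nabla F(0)$, $z\in\mathcal M$, are jointly independent of $a$ and have norm at most $(Kr)^{s-1}$. By Lemma 1 there are at most $\exp\{O(dr^2)\}$ of them. So (S1) bounds the third term by $O_p(r^s)$, which proves the first claim.

Under strict overlap with $s=2$, we have $r^2=o(d^{-1/2})$ because $n\ge d$. Hence
$$\hat\tau=G(a)-\nabla F(0)^\top a+o_p(d^{-1/2}).$$
Let $y$ be the unit vector along $\nabla F(0)$, or $e_1$ if this gradient is zero. Then $Z=-\sqrt d\,y^\top a/\sigma$ is standard normal given all the $U$'s and outcomes. Finally, $\|\hat a\|=\sigma+o_p(1)$ and $\|\nabla G(\hat a)-\nabla F(0)\|\le\|\xi\|=o_p(1)$. This proves (4). $\square$

## S4 Proof of Theorem 3

Fix $\kappa\in(0,1)$ so small that $\gamma=(1+\kappa)/(1-\kappa)$ satisfies $\gamma^3e^\kappa\le\Gamma$. Let $m$ be the largest multiple of four not exceeding $dr^2$, and set
$$\delta=\frac{\kappa}{12\sqrt d},\qquad\rho=\delta\sqrt m.$$
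Then $m\to\infty$, $m\le\sqrt d$, and $\rho\asymp r$. All confounding features will lie in the first $m$ coordinates. The last coordinate of $R$ is then $Ta_d$, which determines $T$ almost surely.

*Step 1: a code.* For large $m$, there is an $m\times(m/2)$ matrix $C$ over $\mathbb F_2$ with two properties.

(i) For every $x\ne0$, the word $Cx$ has more than $m/10$ ones.

(ii) If a set $J$ contains each row independently with probability $1/8$, then with probability at least $0.9$ the span of these rows does not contain $(1,0,\dots,0)$.

To see this, draw $C$ uniformly. The binary entropy of $1/10$ is below $0.47$, so (i) fails with probability at most $2^{m/2}2^{-0.53m}\to0$. Given $J$ with $|J|\le m/4$, the span contains $(1,0,\dots,0)$ with probability at most $2^{m/4}2^{-m/2}$. Also $\mathbb P(|J|>m/4)\to0$. By Markov's inequality, (ii) fails with probability tending to zero.

*Step 2: the outcome.* Define the lattice
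$$\Lambda=\{\delta z:\ z\in\mathbb Z^m,\ z\equiv Cx\ (\mathrm{mod}\ 2)\text{ for some }x\},$$
and put $\chi(\delta z)=(-1)^{x_1}$. By (i), $\chi$ is well defined, and $\chi(u+u')=\chi(u)\chi(u')$. Points with different values of $\chi$ are at distance at least $\delta\sqrt{m/10}\ge\rho/4$. Since $\Lambda\supset2\delta\mathbb Z^m$, every point of $\mathbb R^m$ is within $\rho$ of $\Lambda$.

We use a special case of the extension theorem of Wells (1973); see Azagra et al. (2018, Theorem 3.4). *If $|f(u)-f(u')|\le(M/4)\|u-u'\|^2$ on a subset $E$ of a Hilbert space, then $f$ has a differentiable extension whose gradient is $M$-Lipschitz and vanishes on $E$.*

Applied to $\chi$ with $M=128/\rho^2$, this gives an extension $\tilde\chi$ with $\|\nabla\tilde\chi\|\le128/\rho$ and
$$\|\nabla\tilde\chi(u)-\nabla\tilde\chi(u')\|\le\frac{256}\rho\min\Big(1,\frac{\|u-u'\|}\rho\Big)\le256\rho^{-s}\|u-u'\|^{s-1}.$$
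Take $\mu_0=\rho^s\tilde\chi/256$, as a function of the first $m$ coordinates, and $\mu_1=0$. Both belong to $\mathcal H_s$. Let the outcome noise be independent standard normal. The functions $g_0=\mu_0$ and $g_1=0$ are the same in all the distributions of Step 3. So neither they nor the outcomes add information.

*Step 3: the confounding features.* Let $W\in\mathbb R^m$ be a random vector with a positive density and $\mathbb E\|W\|^2\le1/16$, to be chosen below. Let $q$ be the law of the point of $\Lambda$ nearest to $W$, and let $\bar\chi=\sum_uq(u)\chi(u)$. Choose $\kappa'=\pm\kappa$ with $\kappa'\bar\chi\ge0$, and define
$$Q(u)=q(u)\frac{1+\kappa'\chi(u)}{1+\kappa'\bar\chi}.$$
Then $\gamma^{-1}\le Q/q\le\min(\gamma,2)$, and
$$|\mathbb E_Q\chi|=\frac{|\bar\chi|+\kappa}{1+\kappa|\bar\chi|}\ge\kappa.$$

For $x\in\mathbb F_2^{m/2}$, let $\theta_x=\delta Cx\in\{0,\delta\}^m$. This is a lattice point of norm at most $\rho$. Distribution $x$ has $P_0=Q$ and $P_1=Q(\cdot-\theta_x)$. Its second moments are at most $2\,\mathbb E(\|W\|+2\rho)^2\le1/2$. Its ATE is
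$$\tau_x=-\frac{\rho^s}{256}\,\mathbb E_Q\chi\cdot\{p_0+p_1(-1)^{x_1}\}.\tag{S5}$$
The two possible values differ by at least $p_1\kappa\rho^s/128$.

*Step 4: overlap.* There are three cases.

**Strict overlap with $\log n\ge d^{1/3}$.** Here $m\le d^{1/3}$. Give $W$ a density proportional to $e^{-8m\|w\|}$. Then $\|W\|$ is gamma distributed and $\mathbb E\|W\|^2=(m+1)/(64m)$. A shift by $\theta_x$ changes the log density by at most $8m\rho\le\kappa$. Rounding commutes with lattice shifts, so $P_1/P_0$ and its inverse are at most $\gamma^2e^\kappa\le\Gamma$.

**Weak overlap.** Take $W\sim N(0,I/(16m))$. Jensen's inequality shows that rounding cannot increase moments of a likelihood ratio of order above one. Thus, for $\lambda\ge1$,
$$\sum_u\frac{q(u-\theta_x)^{\lambda+1}}{q(u)^\lambda}\le e^{8\lambda(\lambda+1)m\rho^2}\le\exp\Big(\frac{\lambda^2\kappa^2m^2}{9d}\Big).\tag{S6}$$
The same bound holds with the two laws exchanged. With $\lambda=1$, both moments in Assumption 3(a) are at most $\gamma^3e^{\kappa^2/9}\le\Gamma$.

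**Strict overlap with $\log n<d^{1/3}$.** Here $m^2\le d/\log n$. Use the same Gaussian $W$, and take $\lambda=3\log n/\kappa$, so that (S6) is at most $n$. By Markov's inequality, the set where $q(u-\theta_x)>e^\kappa q(u)$ has mass at most $ne^{-\lambda\kappa}=n^{-2}$ under $q(\cdot-\theta_x)$, and hence also under $q$. The same holds for the set where $q(u)>e^\kappa q(u-\theta_x)$.

Condition both $P_0$ and $P_1$ on avoiding these two sets. Each loses mass at most $\eta=2\gamma n^{-2}$. The new ratio and its inverse are at most $\gamma^2e^\kappa/(1-\eta)\le\Gamma$, and the second moments remain below one. The law of the sample changes by at most $2n\eta=o(1)$ in total variation. The ATE changes by $o(\rho^s)$.

*Step 5: the bit $x_1$ is hidden.* Draw $x$ uniformly, and first ignore the conditioning in the third case. Control representations have law $Q$. Treated representations have law $Q$ shifted by $D^*=\theta_x+a$. For every $n\le\infty$, the data therefore depend on $(x,a)$ only through $D^*$.

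The laws $N(0,1/d)$ and $N(\delta,1/d)$ are within $1/8$ in total variation. So they can be written as $\frac78H+\frac18H_0$ and $\frac78H+\frac18H_1$ for some probability laws $H,H_0,H_1$. It follows that $D^*$ can be simulated from the random set $J$ of Step 1 and the bits $(Cx)_j$, $j\in J$.

On the event in (ii), $x_1$ is uniform given these bits. Hence every guess of $x_1$ based on $D^*$ and the data is wrong with probability at least $0.45$. With the conditioning, this probability is still at least $0.4$.

If $\|\tilde a-a\|<\rho/8$, the lattice point nearest to the first $m$ coordinates of $D^*-\tilde a$ is at distance less than $\rho/4$ from $\theta_x$. Its value of $\chi$ then reveals $x_1$. Likewise, an estimate of $\tau$ reveals $x_1$ if its error is below a quarter of the gap in (S5). This proves the lower bounds of order $r$ and $r^s$.

*Step 6: the term $d^{-1/2}$.* Let $W$ have density $4e^{-8|w|}$ on $\mathbb R$. For $x\in\{0,1\}$, take $U=(W+x\delta T)e_1$, $\mu_0(u)=u_1$ and $\mu_1=0$. Strict overlap holds because $8\delta\le\kappa$, and $\tau=-p_1x\delta$. The data carry information about $x$ only through $x\delta+a_1$, whose two laws are within $1/8$ in total variation. Every estimator therefore errs by at least $p_1\delta/2$, with probability at least $7/16$, for one value of $x$. Taking the larger of this bound and the bound of Step 5 completes the proof. $\square$
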